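\documentclass[pra,onecolumn,amsmath,amssymb]{revtex4-1}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\fQ}{f_\mathrm{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Exactly universal data encoding for parallel quantum learning models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parallel quantum learning model uploads its data through one layer of weighted Pauli rotations, and $\log_3(2d+1)$ such gates generate all Fourier frequencies up to degree $d$. We ask how many gates are needed to output every degree-$d$ Fourier series bounded by one, with neither error nor rescaling. For one variable, we prove that the answer is $2\log_2d+O(1)$: binary weights attain this number, no weights do better, and ternary weights never succeed for $d\geq2$. With unit weights the answer is $\Theta(d^2)$, against $d$ for a serial circuit, and it becomes $\Theta(d\min\{d,\log(1/\epsilon)\})$ when an error $\epsilon$ is tolerated. For two variables, we exhibit a degree-two function that four serial encoding gates produce and that no parallel model of any size does. Finally, we show that every adaptive algorithm making $d$ queries to an unknown phase has an exact non-adaptive simulation, with $O(d^2)$ queries for a one-bit output and $O(d^2\log d)$ in general, and that the largest advantage of adaptivity in zero-error phase identification is quadratic.
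\end{abstract}

\maketitle

\section{Introduction}

The output of a variational quantum machine learning~(QML) model is a finite Fourier series whose frequencies are fixed by the data-encoding gates~\cite{SSM}. Shin, Teo and Jeong~\cite{STJ} studied \emph{parallel} models, in which all these gates form a single layer. They showed that the weights $1,3,9,\ldots$ supply all $K=2d+1$ frequencies of a degree-$d$ series with only $\log_3K$ Pauli rotations per variable. They also introduced the convex body $C_{K^M}$ of real $M$-variate series of degree at most $d$ in each variable that are bounded by one, and observed that a circuit with too few training parameters covers only part of it. Their universality statement allows the amplitude of the target to be rescaled. This leaves a basic question open: with unlimited training circuits, does a parallel model ever fill $C_{K^M}$, and with how many encoding gates?

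For \emph{serial} circuits and $M=1$, quantum signal processing settles the matter. Together with the Fej\'er--Riesz theorem, it shows that $d$ unit-weight gates fill $C_K$~\cite{Yu,MW}, and multivariate versions are available up to a normalization~\cite{Jing}. For parallel circuits, the universality theorem of~\cite{SSM} is approximate and does not bound the observable. With bounded observables, the encoding is known to constrain the Fourier coefficients~\cite{Mhiri}, and sharp ceilings on single coefficients have been found for product input states~\cite{SL}. Laneve~\cite{Laneve} characterized the \emph{states} that one binary-weighted layer can prepare, which does not say what output functions are possible.

The same question can be asked about queries to an unknown phase. Parallel strategies are optimal for phase estimation with a uniform prior~\cite{vanDam}. Sequential ones can win in the absence of a group symmetry~\cite{BMQ}, and some noisy channels can be perfectly discriminated only adaptively~\cite{HHLW}. The work closest to ours is that of Linden and de~Wolf~\cite{LdW}, who found promised sets of phases on which adaptivity saves a factor approaching two, at error probability $o(1)$.

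Here we show that parallel models do fill $C_K$ when $M=1$, although even the existence of a finite model with this property is not evident. The number of gates required is $2\log_2d+O(1)$. Each additional gate thus multiplies the exactly expressible degree by $\sqrt2$, up to an overall constant, whereas it can triple the number of frequencies. We then determine how the total encoding weight depends on the tolerated error, show that exact universality is impossible for $M\geq2$ and $d\geq2$, and apply the construction to phase queries. The longer proofs are given in the appendices.

\section{Parallel QML models and their overlap function}

Until Sec.~\ref{sec:multi} we take $M=1$. Following~\cite{STJ}, a parallel model with $N$ encoding gates is
\begin{equation}
\fQ(x)=\bra{\mathbf 0}U_x^\dag\,Z\,U_x\ket{\mathbf 0}\,,\qquad U_x=W_2V(x)W_1\,,\qquad V(x)=\bigotimes_{n=1}^N\e^{-\I\beta_nxZ/2}=\e^{-\I xH}\,,
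\end{equation}
where the measured $Z$ acts on one qubit. The training unitaries $W_1$ and $W_2$ are arbitrary and may involve ancillas. Our constructions use a single ancilla, for which an extra encoded qubit left in $\ket0$ would also do. The weights $\beta_n$ are real, and $B=\sum_n|\beta_n|$ is the \emph{total weight}. We identify $C_K$ with the set of real trigonometric polynomials $f$ of degree at most $d\geq1$ such that $|f|\leq1$. An encoding is \emph{exactly universal} at degree $d$ if every $f\in C_K$ equals $\fQ$ for some $W_1$ and $W_2$.

Having all the frequencies is not enough for this. Take $\beta_n=3^{n-1}$, and let $\Phi(\theta_1,\ldots,\theta_N)$ be the output when the $n$th gate rotates by an independent angle $\theta_n$. Then $|\Phi|\leq1$ and $\fQ(x)=\Phi(x,3x,\ldots)$. Balanced ternary expansions are unique, so $\fQ=a\sin x+b\sin2x$ forces $\Phi=a\sin\theta_1+b\sin(\theta_2-\theta_1)$, and hence $|a|+|b|\leq1$. However, $C_5$ contains the function with $a=2b=4/\sqrt{27}$, for which $a+b=2/\sqrt3$. The ternary encoding misses it for every $N$.

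An obstruction common to all weights comes from the encoded state $\ket{\psi(x)}=V(x)W_1\ket{\mathbf0}$. Let $\mu_\lambda$ be its probability of lying in the eigenspace of $H$ with eigenvalue $\lambda$. The \emph{overlap function}
\begin{equation}
g(t)=\langle\psi(x)|\psi(x+t)\rangle=\sum_\lambda\mu_\lambda\,\e^{-\I\lambda t}
\label{eq:g}
\end{equation}
does not depend on $x$. It has at most $2^N$ terms, all with $|\lambda|\leq B/2$, and $g(0)=1$. The trace distance between pure states gives $|\fQ(x)-\fQ(y)|\leq2\sqrt{1-|g(x-y)|^2}$. Therefore, if $\fQ$ is within $\epsilon\leq1/2$ of a target $f$ everywhere,
\begin{equation}
f(x)=1\ \text{ and }\ f(y)=-1\quad\Longrightarrow\quad|g(x-y)|\leq\sqrt{2\epsilon}\,.
\label{eq:orth}
\end{equation}
A target can touch each of the values $\pm1$ at order $d$ points. The single function $g$ must then vanish at order $d^2$ differences.

\section{Exact universality with binary encoding}

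Our main result is that this count gives the true cost. The least number of gates in an exactly universal encoding obeys the
\begin{equation}
\textbf{exact-universality law:}\qquad 2\log_2d-2\;<\;N_{\min}(d)\;\leq\;\lceil2\log_2d\rceil+12\,.
\label{eq:main}
\end{equation}
The upper bound holds for the binary weights $\beta_n=2^{n-1}$, a standard encoding~\cite{PS}. The lower bound, derived in Appendix~\ref{app:levels}, is witnessed by a single target and holds for every Hermitian generator $H$ on $N$ qubits. Neither trainable weights nor entangling encodings can improve it, even though the latter can generate order $4^N$ frequencies~\cite{STJ,PS}.

To describe the upper bound, we call
\begin{equation}
\ket{\psi(x)}=\sum_{k=0}^w\sqrt{\mu_k}\;\e^{\I kx}\ket k
\label{eq:probe}
\end{equation}
a \emph{probe of width} $w$, where $\mu$ is any probability vector. Up to a global phase, it can be prepared with $N$ binary-weighted gates if $2^N>w$, or with $w$ unit-weight gates. Any two-outcome measurement on it can be carried out by $W_2$ with one ancilla. We prove in Appendix~\ref{app:upper} that
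\begin{equation}
\text{every } f\in C_K \text{ is the exact mean of a $\pm1$-valued measurement on a probe of width at most } 3636\,d^2.
\label{eq:width}
\end{equation}
As $3636<2^{12}$, this gives the upper bound in~\eqref{eq:main}.

The proof has two parts. The first reduces equality to a weak inequality. Let $p=(1+f)/2$ and $q=(1-f)/2$ be the desired probabilities. It is enough to find a measurement with probabilities $\tilde p\leq2^{O(d)}p$ and $\tilde q\leq2^{O(d)}q$, since heralded sampling can then cancel its error completely. What matters is therefore only that $\tilde p$ and $\tilde q$ be small near the roots of $p$ and $q$.

The second part builds such a measurement from a tournament between the roots of $p$ and those of $q$. Each test of the tournament eliminates roots from one camp or the other, and rarely eliminates a root close to the true $x$. The output is $+1$ only if all competing roots of $p$ have been eliminated, and likewise for $-1$ and $q$. By letting one root face a well-separated group of opponents in a single test, we spend width $O(d)$ per root, however the roots cluster.

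\section{Finite errors and multivariate targets}

\subsection{Encoding weight at a given error}

Let $B_{\min}(d,\epsilon)$ be the infimum of the total weight over encodings that approximate every $f\in C_K$ uniformly within $\epsilon$. In Appendix~\ref{app:error} we establish the
\begin{equation}
\textbf{weight--error law:}\qquad B_{\min}(d,\epsilon)=\Theta\big(d\,\min\{d,\log(1/\epsilon)\}\big)\,,\qquad0\leq\epsilon\leq1/2\,,
\label{eq:tradeoff}
\end{equation}
with absolute constants, where the minimum is $d$ at $\epsilon=0$. Both unit and binary weights attain this order. With unit weights, \eqref{eq:tradeoff} counts encoding gates, and is to be compared with the $d$ gates of a serial circuit. Parallel encoding thus costs a constant factor at constant error. The overhead then grows as $\log(1/\epsilon)$ until it reaches order $d$, at which point the error can be removed altogether.

\subsection{Two or more variables}
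\label{sec:multi}

No such saturation occurs for $M\geq2$. Consider
\begin{equation}
f_*(x_1,x_2)=2\left[1-2\sin^2(x_1/2)\sin^2(x_2/2)\right]^2-1\,,
\label{eq:fstar}
\end{equation}
which is bounded by one and has degree two in each variable. A serial circuit with four encoding gates outputs it. One applies $R=\e^{-\I x_1Y/2}\otimes\e^{-\I x_2Y/2}$, a controlled-$Z$ gate and $R^\dag$ to $\ket{00}$, and then measures $2\ket{00}\bra{00}-1$.

In contrast, \emph{no finite parallel model outputs} $f_*$. To see this, define
\begin{equation}
\sigma(y)=2\arcsin\frac{1}{\sqrt2\,\sin(y/2)}\,,\qquad y\in J=[\pi/2,\;\pi/2+2/5]\,.
\label{eq:sigma}
\end{equation}
Then $f_*(0,x_2)=1$ for every $x_2$, while $f_*(\sigma(y),y)=-1$ for every $y\in J$. The encoding gates of a parallel model commute, so its overlap is again a finite exponential sum $g(t_1,t_2)$ in the differences of the inputs. By~\eqref{eq:orth}, $g$ vanishes at all points $(\sigma(y),y-x_2)$, and these cover an open set. Since $g$ is analytic, it vanishes identically, which contradicts $g(0,0)=1$. Fixing any further variables, we conclude that no parallel model fills $C_{K^M}$ when $M\geq2$ and $d\geq2$.

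The same argument applied to the univariate targets $f_*(\,\cdot\,,y)$ shows that the probe in~\eqref{eq:width} has to depend on the target. Training $W_2$ alone never gives exact universality for $d\geq2$.

\section{Adaptive and non-adaptive phase queries}

Consider an algorithm that uses the gate $\mathrm{diag}(1,\e^{\I x})$ at most $d$ times, with arbitrary operations in between, and has finitely many possible outputs. Its output probabilities are trigonometric polynomials of degree at most $d$. A non-adaptive algorithm with $w$ queries is the same thing as a measurement on a probe of width $w$~\cite{vanDam,LdW}. We obtain non-adaptive algorithms with \emph{exactly the same output distribution for every} $x$, using
\begin{equation}
w=O(d^2)\quad\text{for two outputs}\,,\qquad w=O(d^2\log2d)\quad\text{for any number of outputs}\,.
\label{eq:simulate}
\end{equation}
The first bound is~\eqref{eq:width}, and the second is proved in Appendix~\ref{app:many}. Every $f\in C_K$ comes from a $d$-query serial circuit~\cite{Yu,MW}, so by~\eqref{eq:tradeoff} the first bound is tight and the second is tight up to the logarithm.

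The quadratic gap also appears in the task of Linden and de~Wolf~\cite{LdW}, which is to identify a phase promised to lie in a known finite set, once zero error is required. For every $r\geq2$, Appendix~\ref{app:ident} gives a set of $r$ phases for which
\begin{equation}
\text{two rounds need at most } 22\,r \text{ queries in total, while one round needs at least } r(r-1)\,.
\label{eq:ident}
\end{equation}
No larger gap is possible. We show there that any set identifiable with certainty by $T$ adaptive queries is identifiable with certainty by $23\pi T^2$ non-adaptive ones.

\section{Discussions}

Covering a frequency spectrum and covering the corresponding body of bounded functions are different requirements. For a univariate parallel model, the first takes $\log_3K$ gates~\cite{STJ} and the second takes $2\log_2K+O(1)$. With two variables the second cannot be met beyond degree one. Both the quadratic cost and the impossibility arise because a parallel encoding has a translation-invariant overlap, while the points at which a target demands a deterministic answer need have no symmetry.

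Our results concern encoding resources only. We have not bounded the depth of $W_1$ and $W_2$, and we claim no training advantage. The constants have not been optimized. We also leave open whether the logarithm in~\eqref{eq:simulate} is necessary, and whether multivariate targets of degree one can all be expressed. Lastly, \eqref{eq:tradeoff} determines the number of gates at error $\epsilon>0$ for unit and binary weights, but we have not proved a matching gate count for arbitrarily large weights in that regime.

\appendix

\section{Useful tools}

\subsection{Responses and probes}

A \emph{response} is a finite family $\bp=(p_j)$ of nonnegative trigonometric polynomials with $\sum_jp_j=1$. Its degree is the largest degree of a member. We say that it \emph{has width} $w$ if it is the outcome distribution of a measurement on a probe of width at most $w$. Its degree is then at most $w$. Global phases are irrelevant, so the frequencies in~\eqref{eq:probe} may be any $w+1$ consecutive integers.

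Widths add under tensor products. Indeed, collecting the terms of equal total frequency in a product of probes of widths $w_1$ and $w_2$ gives a probe of width $w_1+w_2$, whose overlap function is the product of the two overlap functions. We may therefore measure several probes independently and process the outcomes classically, at the cost of the sum of the widths.

A mixture of responses of width $w$ has width $w$. If the probes $\mu^{(s)}$ are mixed with probabilities $\kappa_s$, take $\mu=\sum_s\kappa_s\mu^{(s)}$, apply the isometry $\ket k\mapsto\sum_s(\kappa_s\mu_k^{(s)}/\mu_k)^{1/2}\ket k\ket s$ on the support of $\mu$, and measure $s$.

If $\bp$ has degree at most $d$, the Fej\'er--Riesz theorem gives polynomials $P_j$ of degree at most $d$ with $p_j(x)=|P_j(\e^{\I x})|^2$. Bernstein's inequality, applied to $p_j-1/2$, gives $|p_j'|\leq d/2$. For angles, $|x-y|\in[0,\pi]$ denotes the distance on the circle. A family of angles is \emph{$h$-separated} if its pairwise distances are at least $h$. We write $z=\e^{\I x}$ throughout.

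\subsection{From domination to equality}

The first lemma is a variant of the probabilistic retrieval of a phase gate from a flat superposition~\cite{VMC}. The second subtracts a crude simulation and samples the remainder, an idea familiar from Bernoulli factories~\cite{KO}.

\begin{lemma}
\label{lem:herald}
Let $\bp$ have degree at most $d\geq1$, and let $k\geq1$ be an integer. With width $2dk$, one can output $j$ with probability $(1-2^{-k})p_j(x)$ and report failure with probability $2^{-k}$.
\end{lemma}

\noindent\textit{Proof.} Take the probe $\ket{\psi(x)}=(2d)^{-1/2}\sum_{l=0}^{2d-1}z^l\ket l$. With $P_j(z)=\sum_sP_{j,s}z^s$, define
\begin{equation}
T_j=\sum_{l=0}^{d-1}\sum_{s=0}^dP_{j,s}\ket l\bra{l+s}\,.
\end{equation}
For any vector $v$, extended by zero to $\mathbb Z$, Parseval's identity and $\sum_j|P_j|^2=1$ give $\sum_j\sum_{l\in\mathbb Z}|\sum_sP_{j,s}v_{l+s}|^2=\|v\|^2$. Hence $\sum_jT_j^\dag T_j\leq1$, and a failure outcome completes the measurement. Since $T_j\ket{\psi(x)}=(2d)^{-1/2}P_j(z)\sum_{l<d}z^l\ket l$, outcome $j$ has probability $p_j(x)/2$. Run $k$ independent copies and keep the first success. \hfill$\square$

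\begin{lemma}
\label{lem:exact}
Let $\bp$ have degree at most $d\geq1$. Suppose that a response $\tilde\bp$ of width $w$ satisfies $\tilde p_j\leq2^kp_j$ everywhere for all $j$, where $k\geq1$ is an integer. Then $\bp$ has width $3(w+2dk)$.
\end{lemma}

\noindent\textit{Proof.} We may take $w$ to be an integer. Apply Lemma~\ref{lem:herald} to $\bp$, and on failure output a sample of $\tilde\bp$. This realizes $\mathbf r=(1-2^{-k})\bp+2^{-k}\tilde\bp$ with width $w_1=w+2dk$, and $r_j\leq2p_j$. Consequently $\mathbf s=2\bp-\mathbf r$ is a response, of degree at most $w_1$. Apply Lemma~\ref{lem:herald} to $\mathbf s$ with one attempt, at width $2w_1$, and on failure output a sample of $\mathbf r$. The resulting distribution is $(\mathbf s+\mathbf r)/2=\bp$. \hfill$\square$

\subsection{Elimination tests}

Two phases can be discriminated perfectly by a parallel strategy~\cite{Acin}. We need to discriminate one phase from a whole separated set, at a cost independent of the size of the set. This means finding a polynomial with nonnegative coefficients and prescribed zeros, a classical type of problem~\cite{KK}. We use a diagonal-dominance argument in the manner of Ingham~\cite{Ingham}.

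\begin{lemma}
\label{lem:test}
Let $0<h\leq\pi$, and let an angle $c$ (the center) and some other angles (the leaves) form an $h$-separated family. There is a two-outcome measurement of width $46/h$ in which one outcome ``eliminates'' the center and the other ``eliminates'' all the leaves, such that for every participant $v$ and every input $x$,
\begin{equation}
\Pr[v\text{ is eliminated}]\leq\left(23\,|x-v|/h\right)^2.
\label{eq:elim}
\end{equation}
\end{lemma}

\noindent We call this measurement a \emph{test of scale} $h$.

\noindent\textit{Proof.} Let $\Lambda$ be the set of participants translated by $-c$, so that $0\in\Lambda$. We first find a probe whose overlap function vanishes on $\Lambda\setminus\{0\}$.

\textbf{Case I:} $\Lambda=-\Lambda$. Put $L=\lceil\pi^2/h\rceil$ and
\begin{equation}
F_L(t)=\left[\frac{\sin(Lt/2)}{L\sin(t/2)}\right]^2=\sum_{|k|<L}\tau_k\e^{\I kt}\,,\qquad\tau_k=\frac{L-|k|}{L^2}\,.
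\end{equation}
Since $F_L(t)\leq\pi^2/(L|t|)^2$, every point $t$ of an $h$-separated set satisfies
\begin{equation}
\sum_{s\neq t}F_L(t-s)\leq2\sum_{l\geq1}\frac{\pi^2}{(Llh)^2}\leq\frac13\,,
\label{eq:dominant}
\end{equation}
where $s$ runs over that set. By a Neumann series, the system $\sum_{s\in\Lambda}F_L(t-s)\,\eta_s=\delta_{t,0}$ for $t\in\Lambda$ has a unique solution, and $\sum_s|\eta_s-\delta_{s,0}|\leq1/2$. By uniqueness, $\eta$ is real and even. The function $g(t)=\sum_s\eta_sF_L(t-s)$ therefore has Fourier coefficients $\tau_k\sum_s\eta_s\cos ks\geq\tau_k/2$, and these sum to $g(0)=1$. So $g$ is the overlap function of a probe of width $2L-2\leq2\pi^2/h$, and it has the required zeros.

\textbf{Case II:} general $\Lambda$. The points of $\Lambda$ in $[h,\pi-h/2]$, their negatives and $0$ form a symmetric $h$-separated set, to which Case~I applies. The same holds for the points in $[\pi+h/2,2\pi-h]$. At most one nonzero point $t_0$ remains, and it has $\cos t_0<0$. The overlap function $(\cos t-\cos t_0)/(1-\cos t_0)$, of width two, vanishes there. The product of these probes has width $w\leq4\pi^2/h+2\leq46/h$.

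Now measure the projector onto $\ket{\psi(c)}$. A positive outcome eliminates the leaves, and a negative outcome eliminates the center. In either case the projector that eliminates $v$ annihilates $\ket{\psi(v)}$. The curve $\e^{-\I wx/2}\ket{\psi(x)}$ has speed at most $w/2\leq23/h$, which gives~\eqref{eq:elim}. \hfill$\square$

\subsection{Counting roots}

The maximum principle, applied to the $P_j$ and to their reversed polynomials, gives
\begin{equation}
\sum_j|P_j(u)|^2\leq\max\{1,|u|\}^{2d}\,,\qquad u\in\mathbb C\,.
\label{eq:growth}
\end{equation}
Let $|\zeta|=1$ and $P_j(\zeta)\neq0$, and let $\nu(r)$ be the number of roots of $P_j$ within distance $r$ of $\zeta$. Roots are always counted with multiplicity. On the disk of radius $\e r$ about $\zeta$, \eqref{eq:growth} gives $\ln|P_j|\leq\e dr$. Jensen's formula on this disk yields
\begin{equation}
\nu(r)\leq\e\,dr-\ln|P_j(\zeta)|\,.
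\label{eq:jensen}
\end{equation}
The \emph{angle} of a root $\alpha$ is $a=\arg\alpha$, with $\arg0=0$. Note that $\e^{\I a}$ is a point of the unit circle nearest to $\alpha$.

\section{Derivation of Eq.~\eqref{eq:width}}
\label{app:upper}

Write $p=(1+f)/2=|P(z)|^2$ and $q=(1-f)/2=|Q(z)|^2$. We shall construct a response $(\tilde p,\tilde q)$ of width $922\,d^2$ with
\begin{equation}
\tilde p\leq2^{145d}\,p\,,\qquad\tilde q\leq2^{145d}\,q\,.
\label{eq:goal}
\end{equation}
Lemma~\ref{lem:exact} then gives $(p,q)$ with width $3(922+290)d^2=3636\,d^2$.

Let $E=\{x:p(x)=1/2\}$. If $E$ is empty, one of $p$ and $q$ exceeds $1/2$ everywhere, and a constant output satisfies~\eqref{eq:goal}. Otherwise, let $\rho(x)$ be the distance from $x$ to $E$. This function is $1$-Lipschitz.

\subsection{The tournament}

\textbf{Step 1: candidates.} A root $\alpha$ of $P$ with angle $a$ is a \emph{candidate} if
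\begin{equation}
p(a)<1/2\,,\qquad\rho(a)\geq1/(4d)\,,\qquad|\alpha-\e^{\I a}|\leq\rho(a)\,.
\label{eq:cand}
\end{equation}
These roots form the camp $\cA$. The camp $\cB$ is defined in the same way from $Q$ and $q$. We refer to candidates by their angles, but distinct or repeated roots with the same angle remain different candidates. Each camp has at most $d$ members. Any arc from $a\in\cA$ to $b\in\cB$ meets $E$, so
\begin{equation}
|a-b|\geq\max\{\rho(a),\rho(b)\}\,.
\label{eq:apart}
\end{equation}

\textbf{Step 2: groups.} List all candidates in nondecreasing order of $\rho$. Fix a candidate $c$, put $h=\rho(c)$, and let $S_c$ consist of the members of the opposite camp that precede $c$. We claim that $S_c$ splits into at most $10dh$ nonempty groups, each of which is $h$-separated.

Take $a\in S_c$ and a point $y\in E$ nearest to it, so that $|a-y|\leq h$. If $a'\in S_c$ and $|a'-a|<h$, then by~\eqref{eq:cand} the root belonging to $a'$ lies within $3h$ of $\e^{\I y}$. Both $|P|^2$ and $|Q|^2$ equal $1/2$ at $\e^{\I y}$. By~\eqref{eq:jensen} and $dh\geq1/4$, the number of such $a'$, including $a$ itself, is at most $3\e dh+\frac12\ln2\leq10dh$. Greedy coloring proves the claim.

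\textbf{Step 3: tests.} For each candidate $c$ and each group of $S_c$, run an independent test of scale $\rho(c)$, with center $c$ and with that group as leaves. Equation~\eqref{eq:apart} ensures that Lemma~\ref{lem:test} applies. The tests centered at one candidate have total width at most $10dh\cdot46/h=460\,d$. All tests together have width at most $920\,d^2$.

Each pair $a\in\cA$, $b\in\cB$ meets in exactly one test, and that test eliminates exactly one of the two. In particular, a candidate takes part in at most $d$ tests. Every test involving a candidate $v$ has scale at least $\rho(v)$. We say that a candidate \emph{survives} if no test eliminates it. The survivors, if there are any, all belong to the same camp.

\textbf{Step 4: output.} Output $+1$ if a member of $\cB$ survives, and $-1$ if a member of $\cA$ survives. If nobody survives, use the following tie-breaker. Measure $X$ on $d^2$ copies of $(\ket0+z\ket1)/\sqrt2$ and $Y$ on another $d^2$ copies. Form $\hat z=\overline X+\I\overline Y$ from the sample means, and output $+1$ exactly when $p(\arg\hat z)\geq1/2$.

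The total width is at most $922\,d^2$. Let $\tilde p$ and $\tilde q$ be the probabilities of the outputs $+1$ and $-1$.

\subsection{A lower bound on $p$}

We prove the first inequality in~\eqref{eq:goal}. The second follows by exchanging the two camps. There is nothing to prove if $p(x)>1/4$, so fix $x$ with $p(x)\leq1/4$, and from now on put $h=\rho(x)$. Bernstein's inequality gives $h\geq1/(2d)$. Let $\zeta=\e^{\I y}$, where $y\in E$ is nearest to $x$, so that $|z-\zeta|\leq h$.

Let $\cA_x$ be the family of roots $\alpha$ of $P$ with $|\alpha-z|\leq h/8$, and let $m\leq d$ be their number. They lie within $9h/8$ of $\zeta$, so~\eqref{eq:jensen} gives
\begin{equation}
m\leq\tfrac98\,\e\,dh+\tfrac12\ln2\leq4dh\,.
\label{eq:m}
\end{equation}
Since $h/8<1$, the angle $a$ of such a root satisfies
\begin{equation}
|x-a|\leq\arcsin|z-\alpha|\leq\tfrac\pi2|z-\alpha|<h/5\,.
\label{eq:angle}
\end{equation}
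It follows that $p(a)<1/2$, that $\rho(a)\geq4h/5\geq1/(4d)$, and that $|\alpha-\e^{\I a}|\leq|\alpha-z|\leq\rho(a)$. Hence $\cA_x\subseteq\cA$.

For a root in $\cA_x$, \eqref{eq:angle} and $|\zeta-\alpha|\leq9h/8$ give $|z-\alpha|/|\zeta-\alpha|\geq|x-a|/(9h)$. For any other root, $|\zeta-\alpha|\leq|z-\alpha|+h\leq9|z-\alpha|$. Multiplying over all roots of $P$,
\begin{equation}
p(x)=\frac12\prod_\alpha\frac{|z-\alpha|^2}{|\zeta-\alpha|^2}\geq\frac{\Delta}{2\cdot81^d}\,,\qquad\text{where}\quad\Delta=\prod_{a\in\cA_x}\frac{|x-a|^2}{h^2}\,.
\label{eq:plower}
\end{equation}
Empty products are equal to one.

\subsection{An upper bound on $\tilde p$}

A test involving $a\in\cA_x$ has scale at least $4h/5$. By~\eqref{eq:elim}, it eliminates $a$ with probability at most $(29|x-a|/h)^2$. Two members of $\cA_x$ are less than $2h/5$ apart, so \emph{no test involves two of them}. Different members of $\cA_x$ thus take part in disjoint, and hence independent, sets of tests. The output $+1$ can arise in two ways.

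\textbf{Case I:} some $b\in\cB$ survives. Then each $a\in\cA_x$ is eliminated in the particular test in which it meets $b$. A union bound over $b$ shows that this case has probability at most $d\,29^{2m}\Delta$.

\textbf{Case II:} nobody survives and the tie-breaker returns $+1$. Each $a\in\cA_x$ is eliminated in one of its at most $d$ tests. The probability that this happens for all of them is at most $d^m29^{2m}\Delta$. Independently, the tie-breaker must produce $|\arg\hat z-x|\geq h$, which implies $|\hat z-z|\geq\sin\min\{h,\pi/2\}\geq h/\pi$. Hoeffding's inequality for the two sample means bounds the probability of this by $4\exp[-d^2h^2/(4\pi^2)]$. By~\eqref{eq:m}, that is at most $4\exp(-m^2/640)$.

To combine the cases, note that $m\ln d-m^2/640\leq160\ln^2d\leq87d$, because $\ln^2d\leq4d/\e^2$ for $d\geq1$. With~\eqref{eq:plower}, we arrive at
\begin{equation}
\tilde p(x)\leq29^{2d}\left(d+4\,\e^{87d}\right)\Delta\leq10\left(29^2\cdot81\cdot\e^{87}\right)^dp(x)\leq2^{145d}\,p(x)\,.
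\end{equation}
This proves~\eqref{eq:goal}, and with it~\eqref{eq:width}.

\section{Necessary encoding resources}

\subsection{The lower bound in Eq.~\eqref{eq:main}}
\label{app:levels}

The bound is trivial for $d=1$. For $d\geq2$, put $m_1=\lfloor d/2\rfloor$ and $m_2=\lceil d/2\rceil$, and define
\begin{equation}
u_\delta(x)=\prod_{i=0}^{m_1-1}\sin^2\frac{x+i\delta}2\,,\qquad v_\delta(x)=\prod_{j=0}^{m_2-1}\cos^2\frac{x-jm_1\delta}2\,.
\end{equation}
We claim that for all small $\delta$ there are strictly positive trigonometric polynomials $G_1$ and $G_2$, of degrees at most $m_2$ and $m_1$ respectively, such that
\begin{equation}
u_\delta G_1+v_\delta G_2=1\,.
\label{eq:bezout}
\end{equation}

At $\delta=0$, write $s=\sin^2(x/2)$ and $c=\cos^2(x/2)$, so that $u_0=s^{m_1}$ and $v_0=c^{m_2}$. Expand $1=(s+c)^d$. Assign the terms $s^ic^{d-i}$ with $i>m_1$ to $u_0G_1$, those with $i<m_1$ to $v_0G_2$, and half of the remaining term to each. Each cofactor has nonnegative coefficients and contains both a pure power of $s$ and a pure power of $c$. Both are therefore strictly positive.

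The linear map $(G_1,G_2)\mapsto u_\delta G_1+v_\delta G_2$ goes from a real space of dimension $2d+2$ to one of dimension $2d+1$. At $\delta=0$, any element of its kernel has $G_1$ vanishing to order $2m_2$ at $\pi$, so that $G_1$ is a constant multiple of $v_0$. The kernel is thus one-dimensional and the map is onto. For small $\delta$ it remains onto, with a continuous right inverse. Hence~\eqref{eq:bezout} has a solution close to the one at $\delta=0$, which proves the claim.

Take $\delta=\pi/T$ with $T$ a large integer, and let $f=u_\delta G_1-v_\delta G_2\in C_K$. This target equals $-1$ at the points $-i\delta$ and $+1$ at the points $\pi+jm_1\delta$. If $\fQ=f$, then~\eqref{eq:orth} gives
\begin{equation}
g(k\delta)=0\qquad\text{for}\quad k=T,\,T+1,\,\ldots,\,T+m_1m_2-1\,.
\end{equation}
Suppose that $H$ has at most $m_1m_2$ distinct eigenvalues. By~\eqref{eq:g}, $k\mapsto g(k\delta)$ is then a combination of at most $m_1m_2$ geometric sequences with distinct nonzero ratios, after equal ratios are merged. Invertibility of the Vandermonde matrix forces all its coefficients to vanish, contrary to $g(0)=1$. Therefore $2^N\geq m_1m_2+1>d^2/4$.

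\subsection{Derivation of Eq.~\eqref{eq:tradeoff}}
\label{app:error}

For the upper bound with $\epsilon>0$, apply Lemma~\ref{lem:herald} to $(p,q)$ with $k=\lceil\log_2(1/\epsilon)\rceil$, and output a uniformly random sign on failure. This gives $\fQ=(1-2^{-k})f$ with width $2dk$. Use this construction or~\eqref{eq:width}, whichever is narrower. A probe of width $w$ needs total weight $w$ with unit weights, and less than $2w$ with binary weights.

For the lower bound, first take $f=\cos dx$. As $|\fQ'|\leq2\|H\|=B$ and $\fQ(0)-\fQ(\pi/d)\geq1$, we have $B\geq d/\pi$. This suffices whenever $\min\{d,\log(1/\epsilon)\}$ is bounded by an absolute constant. In the remaining case, put $m=\lfloor d/2\rfloor-1$, and let $k\geq1$ be the largest integer with
\begin{equation}
k\leq m/32\,,\qquad86^k\sqrt{2\epsilon}\leq1/2\,.
\label{eq:k}
\end{equation}
Then $k=\Theta(\min\{d,\log(1/\epsilon)\})$. We use the target $f(x)=f_*(mx,x)$ obtained from~\eqref{eq:fstar}, which has degree $2m+2\leq d$.

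On the interval $J$ of~\eqref{eq:sigma}, $\sin^2(y/2)\leq0.7<1/\sqrt2$, so $y\leq\sigma(y)\leq\pi$. Differentiating $\sin(\sigma/2)\sin(y/2)=1/\sqrt2$ in the interior of $J$ gives $\sigma'=-\tan(\sigma/2)/\tan(y/2)\leq-1$. Divide $J$ into $2k$ pieces of length $1/(5k)>2\pi/m$. Across each piece, $my-\sigma(y)$ increases by more than $2\pi$. For $i=1,\ldots,k$, we can therefore choose $y_i$ in the $(2i-1)$th piece with $my_i-\sigma(y_i)\in2\pi\mathbb Z$. The numbers $s_i=\sigma(y_i)\in(0,\pi]$ then satisfy
\begin{equation}
|s_i-s_j|\geq\frac{|i-j|}{5k}\,,\qquad f(y_i)=-1\,,\qquad f(y_i-s_i/m)=1\,.
\end{equation}

Let $G(s)=\mathrm{Re}\,g(s/m)$. By~\eqref{eq:g} and~\eqref{eq:orth}, $G(0)=1$, $|G(s_i)|\leq\sqrt{2\epsilon}$ and $|G^{(k)}|\leq(B/2m)^k$. Lagrange interpolation at the $s_i$, evaluated at $0$ with its remainder term, gives
\begin{equation}
1\leq\sqrt{2\epsilon}\,\sum_{i=1}^k\frac{(5\pi k)^{k-1}}{(i-1)!\,(k-i)!}+\frac1{k!}\left(\frac{\pi B}{2m}\right)^k\leq86^k\sqrt{2\epsilon}+\left(\frac{\pi\e B}{2mk}\right)^k.
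\end{equation}
Here the sum equals $(10\pi)^{k-1}k^k/k!$, and we used $k^k/k!\leq\e^k$. By~\eqref{eq:k}, the last term is at least $1/2$. Hence $B\geq mk/(\pi\e)$, as required.

\section{Phase algorithms with many outputs}

\subsection{The second bound in Eq.~\eqref{eq:simulate}}
\label{app:many}

Let $\bp$ have degree at most $d$, with no member identically zero. The set $\{\theta\geq0:\sum_j\theta_jp_j=1\}$ is a bounded polytope that contains the all-ones vector. Its vertices have at most $K=2d+1$ nonzero coordinates. So $\bp$ is a mixture of responses of degree at most $d$ with at most $K$ outcomes each. Since mixtures preserve width, we may assume that $\bp$ has at most $K$ outcomes. Label them so that $p_0(0)\geq1/K$.

\textbf{Step 1: a safe outcome at each angle.} Fix an angle $a$ and put $\zeta=\e^{\I a}$. Let $M_j$ be the mean of $|P_j|^2$ over the circle of radius $1/d$ about $\zeta$. By~\eqref{eq:growth}, $\sum_j(M_j+1/K)\leq\e^2+1<9$. Some outcome $j=j(a)$ therefore satisfies $9p_j(a)\geq M_j+1/K$, and in particular $p_j(a)\geq1/(9K)$.

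Expand $P_j(\zeta+s/d)=\sum_lc_ls^l$. Then $\sum_{l\geq1}|c_l|^2=M_j-|c_0|^2\leq8|c_0|^2$. By the Cauchy--Schwarz inequality, $P_j$ has no root with $|s|<1/3$. Together with~\eqref{eq:jensen}, this bounds the following sum over the roots $\gamma$ of $P_j$:
\begin{equation}
\sum_\gamma\frac1{|\gamma-\zeta|}=\int_{1/(3d)}^\infty\frac{\nu(r)}{r^2}\,\mathrm dr\leq\e d\ln(3d)+\tfrac32d\ln(9K)+d=O(d\log2d)\,.
\label{eq:harmonic}
\end{equation}

\textbf{Step 2: tests for one angle.} Call a root $\gamma$ of $P_{j(a)}$, with angle $b$, \emph{shallow} if $|\gamma-\e^{\I b}|<|\gamma-\zeta|/2$. In that case $|a-b|\geq|\gamma-\zeta|/2\geq1/(6d)$. For each shallow root, run an independent test of scale $|a-b|$ with center $a$ and the single leaf $b$. By~\eqref{eq:harmonic}, these tests have total width $O(d\log2d)$.

Since $|x-b|\leq\frac\pi2|z-\e^{\I b}|\leq\pi|z-\gamma|$, the leaf is eliminated with probability at most $(46\pi|z-\gamma|/|\zeta-\gamma|)^2$. For a root that is not shallow, $|z-\gamma|\geq|\zeta-\gamma|/2$, so this expression exceeds one. The center survives only if every leaf is eliminated. Taking a product over all roots, and separately a union bound over the tests, we find
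\begin{equation}
\Pr[a\text{ survives}]\leq9K(46\pi)^{2d}\,p_{j(a)}(x)\,,\qquad\Pr[a\text{ is eliminated}]\leq d\,(138\,d\,|x-a|)^2\,.
\label{eq:two}
\end{equation}

\textbf{Step 3: output.} Carry out Step~2 independently for the angle $a$ of each root $\alpha$ of $P_0$, at total width $O(d^2\log2d)$. Output $j(a)$ for the first $a$ that survives, and output $0$ if none does.

From $|z-\e^{\I a}|\leq2\min\{1,|z-\alpha|\}$ and $|1-\alpha|\leq2+|z-\alpha|$, we get $|x-a|\leq3\pi|z-\alpha|/|1-\alpha|$. By~\eqref{eq:two}, the probability that no $a$ survives is at most
\begin{equation}
\left[d\,(414\pi d)^2\right]^d\,\frac{p_0(x)}{p_0(0)}\leq K\left[d\,(414\pi d)^2\right]^dp_0(x)\,.
\end{equation}
The probability that an outcome $j$ is output because of a survivor is at most $9dK(46\pi)^{2d}p_j(x)$. Hence $\tilde p_j\leq2^kp_j$ for all $j$, with $k=O(d\log2d)$. Lemma~\ref{lem:exact} now gives $\bp$ with width $O(d^2\log2d)$.

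\subsection{Zero-error phase identification}
\label{app:ident}

Let the promised set $\mathcal X$ be $h$-separated and contain $r\geq2$ phases. In the first round, use the probe with overlap function $F_L$, where $L=\lceil\pi^2/h\rceil$. By~\eqref{eq:dominant}, the unit vectors
\begin{equation}
\ket{\chi_a}=\sum_{b\neq a}\sqrt{F_L(a-b)}\;\ket{\{a,b\}}+\Big[1-\sum_{b\neq a}F_L(a-b)\Big]^{1/2}\ket{\{a\}}\,,\qquad a\in\mathcal X\,,
\end{equation}
are well defined, where $b$ runs over $\mathcal X$ and the basis is labeled by subsets of $\mathcal X$. This is the standard factorization of a diagonally dominant matrix~\cite{Boman}. The $\ket{\chi_a}$ have the same Gram matrix as the $\ket{\psi(a)}$, so an isometry maps $\ket{\psi(a)}$ to $\ket{\chi_a}$. Measuring then returns at most two phases, one of which is the true one. In the second round, one test of scale $h$ decides between them, because by~\eqref{eq:elim} a test never eliminates the true phase. The two rounds use at most $(2\pi^2+46)/h\leq66/h$ queries.

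Now take $\mathcal X$ to be a small generic perturbation of $r$ equally spaced points. It is then $(\pi/r)$-separated, and its $r(r-1)$ nonzero ordered differences are distinct modulo $2\pi$. Two rounds use at most $22r$ queries. A non-adaptive zero-error algorithm needs pairwise orthogonal states. Its overlap function is a nonzero polynomial of degree at most $w$ in $\e^{\I t}$ that vanishes at all these differences, so $w\geq r(r-1)$. This proves~\eqref{eq:ident}.

Conversely, suppose that $T$ adaptive queries identify the phase in some set $\mathcal X$ of size $r\geq2$ with certainty. The probability of output $a$ is one at $a$ and zero at the other points of $\mathcal X$. By Bernstein's inequality, $\mathcal X$ is $(2/T)$-separated, and so $r\leq\pi T$. For each $a\in\mathcal X$, run a test of scale $2/T$ with center $a$ and all other points as leaves. The true phase survives every test, and its own test eliminates all the other points. The total width is at most $23rT\leq23\pi T^2$.

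\end{document}
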